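# The exact accuracy of relaxed regularization for finitely smoothing inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear inverse problems with Gaussian white noise of level $\sigma$ and the relaxed (SR3) formulation $\min_{x,y}\frac12\|Ax-b\|^2+\frac\kappa2\|x-y\|^2+\mathcal R(y)$, which becomes ordinary regularized least squares at $\kappa=\infty$. The operator ranges over the class of operators that smooth by exactly $a$ derivatives. The unknown lies in a ball of bounded functions of $d$ variables with $s$ derivatives in $L^1$, where $0<s<d$ and $a>|s-d/2|$. For every $\kappa\in(0,\infty]$ we determine the smallest worst-case $L^2$ error of $y$ that one regularizer can attain on the whole operator class, up to constants and uniformly over fine discretizations. The regularizer may be any function, convex or not, or any monotone operator.

The minimax rate is attainable precisely when $\kappa\lesssim(\sigma^2\log(1/\sigma))^{2a/(d+2a)}$. Without relaxation, every regularizer loses a power of $\sigma$. For planar images of bounded variation and the operator class of the Radon transform, the best unrelaxed rate is $\sigma^{4/13}$, whereas relaxation gives $(\sigma^2\log(1/\sigma))^{1/6}$. A plain bound on the total variation and the grey values attains the latter rate after $O(\log\log(1/\sigma))$ inexact outer iterations.

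## 1. Introduction

In tomography, deblurring and many other imaging problems, an unknown $x^\dagger$ has to be recovered from data

$$b=Ax^\dagger+\sigma\xi,\tag{1.1}$$

where $A$ is a smoothing operator and $\xi$ is standard Gaussian noise. The usual remedy for the instability of this task is to solve

$$\min_x\ \tfrac12\|Ax-b\|^2+\mathcal R(Lx).\tag{1.2}$$

Much of the appeal of (1.2) lies in a division of labour. The first term describes the instrument and the second describes the object, so $\mathcal R$ can be designed, or learned, without detailed knowledge of $A$. Total variation (TV) [21] is the classical example. Plug-and-play methods [23, 20] take the idea further and replace the proximal operator of $\mathcal R$ by a denoiser.

Sparse Relaxed Regularized Regression (SR3) [25], a form of half-quadratic splitting [10], replaces (1.2) by

$$\min_{x,y}\ \tfrac12\|Ax-b\|^2+\tfrac\kappa2\|Lx-y\|^2+\mathcal R(y).\tag{1.3}$$

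Luiken and van Leeuwen [14] analyzed (1.3) as an approximation of (1.2). They described its conditioning and its Pareto curve, and proposed an inexact solver. They left open how to select $\kappa$ and how to tie the inner tolerance to it. From that point of view, a finite $\kappa$ introduces an error that one accepts in return for speed.

We judge (1.3) by the distance to $x^\dagger$ instead, and optimize over all regularizers. In the setting of section 2, relaxation then turns out to be necessary. Uniformly over operators of a given order of smoothing, the auxiliary variable $y$ can attain the minimax rate, and the solution of (1.2) cannot, whatever $\mathcal R$ is.

Minimax theory for spatially inhomogeneous unknowns goes back to the wavelet–vaguelette method of Donoho [9]. For bounded variation in any dimension, del Álamo and Munk [7] found the minimax rates up to logarithms. Their estimator replaces least squares by a multiscale constraint built from the operator. For (1.2) itself, Hohage and Miller [12, 16] obtained optimal or almost optimal white-noise rates under two-sided smoothing estimates like the one used here. For penalties of $\ell^1$ type, their error is measured in $L^q$-type norms with $q<2$. We show that the corresponding statement in $L^2$ is false.

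The known limitations of penalized least squares concern restricted families of penalties. Closest in spirit is the work of Pathak and Ma [19], who show that the Lasso has suboptimal estimation error on some ill-conditioned designs, while thresholded least squares is optimal. Zhang, Wainwright and Jordan [24] bound the prediction error from below for coordinate-separable penalties. For classes of convex penalties and random designs, barriers at the level of constants are proved in [2, 22]. We need neither separability nor convexity, and we identify the exact rate for each $\kappa$.

### 1.1. Motivating example

Let $x^\dagger$ be a planar image whose grey values and total variation are at most one. Let $A$ range over the operators that smooth by half a derivative, as the Radon transform does, and take $L=I$. Put $\kappa_-=(\sigma^2\log(1/\sigma))^{1/3}$ and $\kappa_+=\sigma^{6/13}$. The best worst-case error of $y$ over all regularizers has the following order.

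| Relaxation parameter | Best attainable $L^2$ error |
|---|---|
| $\kappa\le\kappa_-$ | $(\sigma^2\log(1/\sigma))^{1/6}$, the minimax rate |
| $\kappa_-\le\kappa\le\kappa_+$ | $(\sigma^2\kappa\log(e\kappa_+/\kappa))^{1/8}$ |
| $\kappa_+\le\kappa\le\infty$ | $\sigma^{4/13}$ |

The loss arises as follows. A method that suppresses the noise must also suppress faint features at intermediate scales. These features matter little in $L^2$, but they leave a large residual, because $A$ damps them less than it damps fine details. If $A$ couples the two scales even slightly, least squares reduces this residual by creating fine details that are not in the image. Relaxation caps the weight of the intermediate scales at $\kappa$, which removes the incentive.

### 1.2. Contributions

All results are proved under the assumptions of section 2.1.

**The error as a function of $\kappa$.** For $L=I$ and every $\kappa$, we determine the best error that an operator-independent regularizer can attain, including logarithmic factors (Theorem 2.2).

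**A barrier for regularized least squares.** The lower bound is caused by a small rank-one perturbation of a given operator, such as the Radon transform. It persists when an oracle picks the regularizer from a list of subexponential length (Theorem 3.4). The unrelaxed bound also applies to the variable $x$ in (1.3), for all $L$ and $\kappa$ (Corollary 3.5). A version holds for arbitrary denoisers whose reconstruction map is polynomially stable (Theorem 3.6).

**An optimal algorithm.** With $L=I$, an a priori choice of $\kappa$ and an explicit inner tolerance, SR3 with a norm constraint attains the minimax rate after $O(\log\log(1/\sigma))$ outer iterations (Theorem 5.1). In our parameter range, this also closes the logarithmic gap in the $L^2$ bounds of [7].

### 1.3. Outline

Section 2 describes the setting and states the main theorem. Section 3 contains the lower bounds, and section 4 constructs a matching regularizer. Section 5 treats the iteration, and section 6 concludes.

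## 2. Analysis of the relaxed problem

### 2.1. Signals and operators

Fix $d\ge1$, $0<s<d$ and $a>|s-d/2|$, and put

$$\nu=a+\frac d2,\qquad \beta=a+s-\frac d2,\qquad p=2+\frac{4a}s .$$

Then $\beta>0$, $\nu>s$, $\nu-\beta=d-s$ and $\nu+\beta=2a+s=ps/2$.

We identify a function on the unit cube or the torus with its coefficients in a sufficiently regular orthonormal wavelet basis [4], on levels $0,\dots,n$. The Euclidean norm $\|\cdot\|$ is then the $L^2$ norm. Level $j$ has $D_j\asymp2^{jd}$ coordinates, and $P_j$ is the projector onto them. We assume $2^n\ge\sigma^{-2/d}$, and otherwise $n$ is arbitrary.

The unknown lies in the unit ball $K$ of a norm that satisfies

$$\max_j\,[x]_j\lesssim\|x\|_K\lesssim\sum_j[x]_j,\qquad [x]_j=\max\big\{2^{j(s-d/2)}\|P_jx\|_1,\ 2^{jd/2}\|P_jx\|_\infty\big\}.\tag{2.1}$$

For $d\ge2$, the norm $\max\{\mathrm{TV}(x),\|x\|_{L^\infty}\}$ satisfies (2.1) with $s=1$. This follows from the embeddings $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$ and $B^0_{\infty,1}\subset L^\infty\subset B^0_{\infty,\infty}$. Replacing TV by the $\ell^1$ norm of the coefficients gives $s=d/2$ in any dimension. From (2.1) we get

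$$\|P_jx\|_1\lesssim2^{-j(s-d/2)},\qquad\|P_jx\|^2\lesssim2^{-js}\qquad(x\in K).\tag{2.2}$$

Let $\Lambda=\sum_j2^{-aj}P_j$ and fix $M>1$. The operator class $\mathcal A$ consists of all matrices with

$$M^{-1}\|\Lambda x\|\le\|Ax\|\le M\|\Lambda x\|\quad\text{for all }x.\tag{2.3}$$

In the lower bounds we perturb a reference operator $A_0\in\mathcal A$ that also satisfies

$$\|A_0^TA_0x\|\lesssim\|\Lambda^2x\|\quad\text{for all }x.\tag{2.4}$$

Both conditions hold for $\Lambda$. With suitable constants they hold for periodic convolutions whose symbol has modulus comparable to $(1+|\cdot|)^{-a}$. They also hold for the Radon transform, with $a=(d-1)/2$. In that case (2.3) is [17, Theorem II.5.1], and (2.4) follows by duality because the normal operator maps $L^2$ of the cube into $H^{d-1}$ of the cube.

Constants depend only on $a,s,d$, on the constants above, and on the parameters $\gamma,\tau$ introduced later. They never depend on $n,\sigma,\kappa$ or the regularizer. We always assume that $\sigma$ is below a threshold with the same dependence. For symmetric matrices, $\le$, $\lesssim$ and $\asymp$ refer to quadratic forms.

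### 2.2. Regularizers

Unless stated otherwise, $L=I$. Write $T=A^TA$ and $z=T^{-1}A^Tb$, so that $z\sim\mathcal N(x^\dagger,\sigma^2T^{-1})$. Eliminating $x$ from (1.3) leaves, up to a constant,

$$\min_y\ \tfrac12\|y-z\|_N^2+\mathcal R(y),\qquad N=(T^{-1}+\kappa^{-1}I)^{-1},\tag{2.5}$$

where $\|h\|_N^2=h^TNh$. In the notation of [14], $N=F_\kappa^TF_\kappa$. The same weighting occurs in the lava estimator [3], and its limit for small $\kappa$ is the preconditioner of [13]. For $\kappa=\infty$ we have $N=T$ and recover (1.2). Since inversion reverses the order of positive definite matrices,

$$N\asymp\sum_j\min\{\kappa,2^{-2aj}\}P_j.\tag{2.6}$$

We allow two kinds of *regularizer*.

- Any function $\mathcal R$ with values in $\mathbb R\cup\{+\infty\}$, not identically $+\infty$. The *solutions* for $(A,z)$ are the global minimizers of (2.5).
- Any monotone set-valued map $G$. The solutions for $(A,z)$ are the vectors $y$ with

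$$N(z-y)\in G(y).\tag{2.7}$$

If $\mathcal D$ is a firmly nonexpansive denoiser, then $\mathcal D^{-1}-I$ is monotone. The fixed points of SR3 with this denoiser satisfy (2.7) with $G=\kappa(\mathcal D^{-1}-I)$. The fixed points of plug-and-play ADMM and proximal gradient satisfy (2.7) with $N=T$ and a positive multiple of $\mathcal D^{-1}-I$. They therefore belong to the case $\kappa=\infty$, whatever the step size.

**Definition 2.1.** Call $\varepsilon$ *attainable* at $(\sigma,\kappa)$ if there is one regularizer with the following property. For every $A\in\mathcal A$ and $x^\dagger\in K$, on an event of probability at least $1/2$, a solution exists and all solutions satisfy $\|y-x^\dagger\|\le\varepsilon$. Let $\mathcal E(\sigma,\kappa)$ be the infimum of the attainable $\varepsilon$.

The regularizer may depend on $\sigma,\kappa,K$ and $\mathcal A$, but not on the individual operator.

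### 2.3. The best attainable error

Define

$$\kappa_-=\big(\sigma^2\log(1/\sigma)\big)^{a/\nu},\qquad\kappa_+=\sigma^{2a(p-1)/(\beta+p\nu)}.$$

The ratio $\kappa_+/\kappa_-$ grows at least like a positive power of $1/\sigma$. Let $\bar\kappa$ be the point of $[\kappa_-,\kappa_+]$ nearest to $\kappa$, and put

$$\omega=\bar\kappa^{-1/(2a)},\qquad\ell=\log(e\kappa_+/\bar\kappa),\qquad\rho=\rho(\sigma,\kappa)=\big(\sigma\sqrt\ell\,\omega^{-\beta}\big)^{1/p}.$$

Thus $\omega$ is the frequency at which the squared singular values cross $\bar\kappa$.

**Theorem 2.2.** *Under the assumptions of section 2.1, uniformly in $\kappa\in(0,\infty]$,*

$$\mathcal E(\sigma,\kappa)\asymp\rho(\sigma,\kappa).$$

The proof is completed at the end of section 4. We first record some relations between the scales.

**Lemma 2.3.** *There are $c,C>0$ such that:*

1. *$\sigma\sqrt\ell\,\omega^\nu\lesssim1$ and $\rho^2\lesssim\omega^{-s}$. For $\kappa\le\kappa_-$, both hold with $\asymp$, and $\ell\asymp\log(1/\sigma)$.*
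2. *$e^{\ell/2}\lesssim\sigma\omega^\nu/\rho\le e^{C\ell}$. For $\kappa\ge\kappa_+$, we have $\sigma\omega^\nu=\rho$.*
3. *$\omega\ge\sigma^{-c}$, $\ \sigma\omega^{\nu+s}\ge\sigma^{-c}$ and $\sigma^{s/(2\nu)}\lesssim\rho\le\sigma^c$.*

*Proof.* We have $\ell\lesssim\log(1/\sigma)$ and $\sigma\omega^\nu\le(\log(1/\sigma))^{-1/2}$, and both bounds are of the exact order when $\bar\kappa=\kappa_-$. Since $\rho^p=\sigma\sqrt\ell\,\omega^\nu\cdot\omega^{-ps/2}$, part 1 follows.

The definition of $\kappa_+$ says that $\sigma\omega^\nu=\rho$ at $\bar\kappa=\kappa_+$. Hence in general

$$\sigma\omega^\nu/\rho=(\kappa_+/\bar\kappa)^{(\nu+\beta/p)/(2a)}\,\ell^{-1/(2p)},$$

and part 2 follows from $\nu>a$.

Finally, $\omega\ge\sigma^{-(p-1)/(\beta+p\nu)}$ and $(p-1)(\nu+s)=\beta+p\nu+2a$. This gives the first two claims of part 3. The bounds on $\rho$ follow from part 1 and $\rho^p\ge\sigma\omega^{-\beta}\gtrsim\sigma^{1+\beta/\nu}$. $\square$

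Every level chosen below satisfies $2^j=O(\sigma^{-1/\nu})$, and so lies below $n$.

### 2.4. Limiting cases

For $\kappa\le\kappa_-$ and for $\kappa\ge\kappa_+$, the rate $\rho$ equals, respectively,

$$\rho_-\asymp\Big(\sigma\sqrt{\log(1/\sigma)}\Big)^{s/(d+2a)}\qquad\text{and}\qquad\rho_+=\sigma^{s/(d+2a+2\beta/p)}.$$

No estimator improves on $\rho_-$, even if it is designed for the given $A$ (Proposition 3.7). Since $\beta>0$, the unrelaxed rate $\rho_+$ is slower by a power of $\sigma$. Moreover,

$$(\rho/\rho_-)^p\ge(\bar\kappa/\kappa_-)^{\beta/(2a)}\big(1+\log(\bar\kappa/\kappa_-)\big)^{-1/2}.$$

So the minimax order is attainable if and only if $\kappa\lesssim\kappa_-$.

## 3. Lower bounds

Fix $A_0\in\mathcal A$ satisfying (2.4), and fix $\gamma\in(0,1]$, however small. For a unit vector $q$ in the data space, let

$$A_q=(I+\gamma qq^T)^{-1/2}A_0 .$$

This operator arises by whitening when $A_0$ is observed in noise whose variance is larger by the factor $1+\gamma$ in the single direction $q$. We write $T_0,N_0$ for the matrices associated with $A_0$, and $\langle f,h\rangle_0=f^TN_0h$, with norm $\|\cdot\|_0$.

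### 3.1. A rank-one change of the operator

Perturbing the operator amounts to shifting the data. The argument is akin to the leave-one-out lemma of [5].

**Lemma 3.1.** *Let $w\ne0$, $q=A_0w/\|A_0w\|$ and $Q=\gamma^{-1}\|A_0w\|^2+\|w\|_0^2$. The matrices associated with $A_q$ satisfy*

$$T^{-1}=T_0^{-1}+\frac{\gamma\,ww^T}{\|A_0w\|^2},\qquad N(z-y)=N_0(z-t_0w-y),\quad t_0=\frac{\langle w,z-y\rangle_0}Q,\tag{3.1}$$

*for all $y,z$. Every solution $y$ for $(A_q,z)$ is a solution for $(A_0,z-t_0w)$.*

*Proof.* The Sherman–Morrison formula gives the first identity. Adding $\kappa^{-1}I$ and applying the formula again gives $N=N_0-N_0ww^TN_0/Q$. This proves the second identity, and settles the case (2.7).

For a function $\mathcal R$, consider the quadratic

$$y'\mapsto\tfrac12\|y'-z+t_0w\|_0^2-\tfrac12\|y'-z\|_N^2 .$$

It is convex because $N\le N_0$, and its gradient vanishes at $y$ by (3.1). Adding it to the objective of (2.5) therefore keeps $y$ a global minimizer. $\square$

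### 3.2. Two auxiliary lemmas

The first lemma supplies a reconstruction for comparison at every data vector, even where the regularizer has no solution.

**Lemma 3.2.** *Fix $\kappa$, a regularizer and $r>0$. There is a Borel map $Y$, with $\|Y\|\le r$ everywhere, such that*

$$\langle Y(z')-y,\ z'-z\rangle_0\ge0\tag{3.2}$$

*for all $z,z'$ and all solutions $y$ for $(A_0,z)$ with $\|y\|\le r$.*

*Proof.* If $y,y'$ are solutions for $z,z'$, then $\langle y-y',z-z'\rangle_0\ge0$. For minimizers, add the two optimality inequalities, in which $\mathcal R$ cancels. For (2.7), use the monotonicity of $G$.

The Debrunner–Flor theorem [6] gives the following. If $\mathcal C$ is compact and convex, and $\mathcal S$ is a monotone set of pairs $(y,f)$ with $y\in\mathcal C$, then for each $f'$ there is $y'\in\mathcal C$ with $\langle y'-y,f'-f\rangle\ge0$ on $\mathcal S$. Apply this to the ball of radius $r$, the pairs $(y,N_0z)$, and $f'=N_0z'$. The admissible $y'$ form a nonempty compact convex set, with closed graph in $z'$. Its element of least norm is a Borel function of $z'$. $\square$

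The second lemma says that an estimator of small norm cannot correlate with a sparse signal at the noise level. It is a high-probability instance of the principle that small variance forces bias; compare [8].

**Lemma 3.3.** *Let $U\in\{0,\pm1\}^D$ have independent entries with $\mathbb P(U_i=1)=\mathbb P(U_i=-1)=\pi/2$, where $\pi\le1/2$. Let $g$ be an independent standard Gaussian vector, let $\alpha\ge0$, and let $\Phi$ be a Borel map with $\|\Phi\|\le1$. If $r^2\ge8D\pi^2\sinh(\alpha^2)$, then*

$$\mathbb P\big(|\langle\Phi(\alpha U+g),U\rangle|>2r\big)\le3e^{-r^2/2}.$$

*Proof.* Let $V=\alpha U+g$ and $\hat U=\mathbb E[U\mid V]$. Relative to the standard normal law, $V_i$ has density

$$f(t)=1-\pi+\pi e^{-\alpha^2/2}\cosh(\alpha t)\ge\tfrac12,$$

and $\hat U_i=\pi e^{-\alpha^2/2}\sinh(\alpha V_i)/f(V_i)$. Hence

$$\mathbb E\hat U_i^2\le2\pi^2e^{-\alpha^2}\,\mathbb E\sinh^2(\alpha g_i)=2\pi^2\sinh(\alpha^2).$$

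The variables $\hat U_i^2$ are independent and lie in $[0,1]$, where $e^t\le1+2t$. Thus $\mathbb Ee^{\|\hat U\|^2}\le e^{r^2/2}$, and $\mathbb P(\|\hat U\|>r)\le e^{-r^2/2}$.

Given $V$, the entries of $U$ are independent and lie in $[-1,1]$. Hoeffding's inequality gives $\mathbb P(|\langle\Phi(V),U-\hat U\rangle|>r)\le2e^{-r^2/2}$. $\square$

### 3.3. The case $\kappa\ge\kappa_-$

**Theorem 3.4.** *There is $c>0$ with the following property. Let $\kappa\in[\kappa_-,\infty]$. Take any list of at most $\exp(\sigma^{-c})$ pairs, each consisting of a relaxation parameter $\kappa'\ge\kappa$ and a regularizer. Then there are a unit vector $q$ and $x^\dagger\in K$ such that, for $A=A_q$ and with probability at least $1-\exp(-\sigma^{-c})$, every solution $y$ for every pair in the list satisfies*

$$\|y-x^\dagger\|>c\,\rho(\sigma,\kappa).$$

In particular, no rule for selecting from the list helps, even if it sees $A$, $b$ and $x^\dagger$.

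*Proof.* We use five constants, fixed in this order: a small $\eta\in(0,1)$, a large $\mu\ge4$, a large integer $m$, a small $c_1$, and a small $\theta$. After that, $\sigma$ is taken small. The constants hidden in $\lesssim$ and $\asymp$ do not depend on these five. We call an event *likely* if it fails with probability at most $\exp(-\sigma^{-c'})$, for some fixed $c'>0$.

Fix one pair in the list, and let $N_0$ correspond to its parameter $\kappa'$. Put $j=\lceil\log_2\omega\rceil+m$, so that $2^{-2aj}\le\kappa'$. By (2.6), and by (2.4) together with $\|N_0h\|\le\|T_0h\|$,

$$\begin{aligned}&\|h\|_0\asymp\|A_0h\|\asymp\|\Lambda h\|&&\text{if $h$ is supported on levels}\ge j,\\&\|P_iN_0f\|\lesssim2^{-2ai}\|f\|&&\text{for all $f$ and all levels $i$.}\end{aligned}\tag{3.3}$$

*Step 1: a random instance.* The instance will be the same for all pairs in the list. Fix $c_0>0$ such that every $h$ supported on one level $i$, with $[h]_i\le2c_0$, has $\|h\|_K\le1/2$. Set

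$$\alpha=c_1\sqrt\ell,\qquad k=\frac{c_0}{\alpha\sigma2^{\beta j}},\qquad\pi=\frac k{D_j},\qquad\Delta^2=\alpha^2\sigma^2k.$$

By Lemma 2.3(1),

$$\alpha\sigma2^{\nu j}\lesssim c_12^{\nu m},\qquad\Delta^2\asymp c_12^{-\beta m}\rho^p,\qquad2^{2aj}\Delta^2\lesssim c_12^{(\nu-s)m}\rho^2 .$$

Choose $c_1\le1/(2M)$ so small that $\alpha\sigma2^{\nu j}\le c_0$ and $2^{2aj+1}\Delta^2\le\rho^2$. Then $k\ge2^{(d-s)j}$. By Lemma 2.3(3), $k$ and $\Delta/\sigma$ exceed a positive power of $1/\sigma$, and $\pi\asymp(\alpha\sigma2^{(\nu+s)j})^{-1}$ tends to zero.

Draw $U$ on level $j$ as in Lemma 3.3, and put $u=\alpha\sigma2^{aj}U$. Call $U$ *typical* if it has between $k/2$ and $2k$ nonzero entries. By the Chernoff bound this is likely. For typical $U$,

$$\|u\|_K\le\tfrac12,\qquad\|u\|\le\rho,\qquad\|u\|_0\asymp\Delta .$$

Next choose a level $J$ with $2^{-Js/2}\asymp\theta\rho$, and fix $k'=\lceil2^{(d-s)J}\rceil$ coordinates on it. Let $v$ and $v'$ have independent symmetric entries $\pm c_02^{-Jd/2}$ on these coordinates, and vanish elsewhere. Take $U,v,v'$ independent. With $\delta=2^{-aJ}\|v\|$,

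$$\|v\|_K\le\tfrac12,\qquad\|v\|=\|v'\|\asymp\theta\rho,\qquad\delta^2\asymp(\theta\rho)^p .$$

For $\|f\|\le6\rho$, (3.3) gives $|\langle f,v\rangle_0|\lesssim\theta^{p-1}\rho^p$, and likewise for $v'$. We can therefore choose $\theta$ so small that $J>j$, $\|v\|\le\rho$, $\mu\delta\le\Delta$, and

$$\mu|\langle f,v\rangle_0|\le\eta\Delta^2,\qquad\mu|\langle f,v'\rangle_0|\le\eta\Delta^2\qquad(\|f\|\le6\rho).\tag{3.4}$$

Here $J>j$ uses Lemma 2.3(1). It follows that $\|v\|_0\asymp\delta$, and that $k'$ exceeds a positive power of $1/\sigma$.

The instance is

$$x^\dagger=u+v,\qquad w=u+\mu v',\qquad q=A_0w/\|A_0w\|.$$

For typical $U$, we have $x^\dagger\in K$ and $Q\asymp\Delta^2$.

*Step 2: reduction to $A_0$.* By (3.1), we may realize the data as

$$z=x^\dagger+\zeta+\sigma\sqrt\gamma\,g_0\,w/\|A_0w\|,$$

where $\zeta\sim\mathcal N(0,\sigma^2T_0^{-1})$ and $g_0\sim\mathcal N(0,1)$ are independent of each other and of the instance. Put $t=t_0-\sigma\sqrt\gamma\,g_0/\|A_0w\|$. By Lemma 3.1, a solution $y$ for $(A_q,z)$ is a solution for $(A_0,z_t)$, where

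$$z_t=\zeta+x^\dagger-tw,\qquad tQ=\langle w,x^\dagger-y\rangle_0+X,\tag{3.5}$$

and $X=\langle w,\zeta\rangle_0-\sigma g_0\|A_0w\|/\sqrt\gamma$. Given the instance, $X$ is a centred Gaussian variable. Its variance is at most $\sigma^2Q$, because $T_0^{-1}\le N_0^{-1}$.

Let $Y$ be the map of Lemma 3.2 with radius $3\rho$. It does not depend on the instance.

*Step 3: likely events.* For $t\in\mathbb R$ and $\iota=\pm1$, put

$$z'_{t,\iota}=\zeta+(1-t)u+\frac{1+\mu|t|}2\,(v+\iota v'),$$

and let $\mathcal G=\sigma^3\mathbb Z\cap[-\sigma^{-2},\sigma^{-2}]$. We claim that the following event is likely: $U$ is typical, and

$$|X|\le\eta\Delta^2,\qquad|\langle v,v'\rangle_0|\le\eta\delta^2,\tag{3.6}$$

$$|\langle Y(\zeta+2u+v),u\rangle_0|\le\eta\Delta^2,\tag{3.7}$$

$$|\langle Y(z'_{t,\iota})-u,\ v-\iota v'\rangle_0|\le\eta\delta^2\qquad(t\in\mathcal G,\ \iota=\pm1).\tag{3.8}$$

The bound on $X$ is a Gaussian tail bound, since $\Delta/\sigma$ is polynomially large. For the second part of (3.6), condition on $v$. By (3.3) and Hoeffding's inequality, $\langle v,v'\rangle_0$ is sub-Gaussian with parameter $O(\delta^2/\sqrt{k'})$.

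For (3.8), condition on $\zeta$, on a typical $U$, and on $v+\iota v'$. This fixes $Y(z'_{t,\iota})-u$, which has norm at most $4\rho$. The entries of $v-\iota v'$ remain independent and symmetric, with modulus at most $2\|v\|/\sqrt{k'}$. By (3.3), the inner product is sub-Gaussian with parameter $O(\delta^2/(\theta\sqrt{k'}))$. A union bound over the $O(\sigma^{-5})$ pairs $(t,\iota)$ gives the claim.

For (3.7), note that $\sigma^2T_0^{-1}\ge M^{-2}\sigma^22^{2aj}P_j$. So we may write $\zeta=\zeta'+M^{-1}\sigma2^{aj}g$, where $g$ is standard Gaussian on level $j$ and independent of $\zeta'$. Given $\zeta'$ and $v$, the vector $P_jN_0Y(\zeta+2u+v)$ is a function of $2M\alpha U+g$, of norm at most $C2^{-2aj}\rho$. We apply Lemma 3.3 with amplitude $2M\alpha$ and

$$r=\frac{\eta\Delta^2}{2C\alpha\sigma2^{-aj}\rho}\asymp\frac{\eta\,\alpha\sigma k\,2^{aj}}\rho\asymp\frac{\eta\,2^{j(d/2-s)}}\rho .$$

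Since $\sinh t\le te^t$, the hypothesis of that lemma holds provided that

$$\eta\,\sigma2^{\nu j}/\rho\ge C'e^{2M^2\alpha^2}.$$

We have $2M^2\alpha^2\le\ell/2$. By Lemma 2.3(2), the condition is therefore met once $m$ is large in terms of $\eta$.

It remains to see that $r$ is polynomially large. If $s\le d/2$, then $r$ is at least a fixed multiple of $1/\rho$. If $s>d/2$, then $\omega\lesssim\rho^{-2/s}$ shows that $r$ is at least a fixed multiple of $\rho^{1-d/s}$. Both are polynomially large, since $s<d$. This proves the claim.

*Step 4: no solution is accurate.* On the event of Step 3, suppose that a solution satisfies $\|y-x^\dagger\|\le\eta\|v\|$. Then $\|y\|\le3\rho$, so (3.2) applies to $y$ and

$$z_t=\zeta+(1-t)u+v-\mu tv'.$$

Suppose first that $\mu|t|\le2$, so that $|t|\le1/2$. Take $z'=\zeta+2u+v$. Then $z'-z_t=(1+t)u+\mu tv'$. From (3.2), (3.4) and (3.7),

$$\langle y,u\rangle_0\le\langle Y(z'),u\rangle_0+4|\langle Y(z')-y,v'\rangle_0|\le2\eta\Delta^2 .$$

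Inserting this in (3.5) gives

$$tQ=\|u\|_0^2+\langle u,v\rangle_0-\langle u,y\rangle_0+\mu\langle v',x^\dagger-y\rangle_0+X\ge\|u\|_0^2-5\eta\Delta^2 .$$

For small $\eta$, this yields $t\ge c_*$, where $c_*>0$ does not depend on the five constants. Choosing $\mu>2/c_*$ gives a contradiction.

Suppose next that $\mu|t|>2$, and let $\iota=-\operatorname{sign}t$. Then

$$z'_{t,\iota}-z_t=\frac{\mu|t|-1}2\,(v-\iota v'),$$

and the scalar factor exceeds $1/2$. By (3.5) and the Cauchy–Schwarz inequality, $|t|\lesssim1/\Delta\le1/\sigma$. Hence some $\tilde t\in\mathcal G$ has $|t-\tilde t|\le\sigma^3$, and $\|z'_{\tilde t,\iota}-z'_{t,\iota}\|\lesssim\mu\sigma^3$. Now (3.2) gives

$$\langle Y(z'_{\tilde t,\iota})-y,\ v-\iota v'\rangle_0\ge-C\mu\sigma^3\ge-\eta\delta^2 .$$

The last step holds for small $\sigma$, because $\delta$ is at least a fixed multiple of $\Delta\ge\sigma$. With (3.8), we obtain

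$$\langle y-u,v-\iota v'\rangle_0\le2\eta\delta^2.$$

On the other hand, $y-u=v+(y-x^\dagger)$. So (3.3) and (3.6) give

$$\langle y-u,v-\iota v'\rangle_0\ge\|v\|_0^2-C\eta\delta^2 .$$

Since $\|v\|_0\asymp\delta$, this is a contradiction for small $\eta$.

Thus every solution has error greater than $\eta\|v\|\asymp\eta\theta\rho$. For small $c$, the events of Step 3 hold for the whole list with probability at least $1-\exp(-\sigma^{-c})$. Some realization of $(U,v,v')$ has at least this conditional probability. Its $U$ is necessarily typical, so $x^\dagger\in K$. $\square$

The reconstruction used in [14] is the variable $x$ of (1.3). Relaxation does not improve its best worst-case rate.

**Corollary 3.5.** *Fix any $L$, $\kappa<\infty$ and $\mathcal R$. There are $q$ and $x^\dagger\in K$ such that, for $A=A_q$ and with probability at least $1-\exp(-\sigma^{-c})$, every minimizer $(x,y)$ of (1.3) satisfies $\|x-x^\dagger\|>c\rho_+$.*

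*Proof.* Let $\tilde{\mathcal R}(x)=\inf_y\{\frac\kappa2\|Lx-y\|^2+\mathcal R(y)\}$. If $\tilde{\mathcal R}$ takes the value $-\infty$, there are no minimizers. Otherwise $x$ minimizes $\frac12\|Ax-b\|^2+\tilde{\mathcal R}(x)$, and Theorem 3.4 applies with relaxation parameter $\infty$. $\square$

### 3.4. Denoisers that are not monotone

Learned denoisers need not be firmly nonexpansive, and nonconvex solvers may return stationary points. Both lead to (2.7) with a map $G$ that is not monotone. A stability assumption can then take the place of monotonicity.

**Theorem 3.6.** *There is $c>0$ such that the following holds for each fixed $B\ge1$ and all sufficiently small $\sigma$. Let $\kappa\in[\kappa_-,\infty]$, and let $G$ be any set-valued map. Suppose that for $A_0$, equation (2.7) has a solution map $y=Y(z)$ such that*

- *$Y$ is Lipschitz with constant $\sigma^{-B}$;*
- *for each $x^\dagger\in K$, we have $\|Y(z)-x^\dagger\|\le c\rho$ with probability at least $1-\sigma^{B+5}$.*

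*Then there are $q$ and $x^\dagger\in K$ such that, for $A=A_q$ and with probability at least $1-\sigma$, equation (2.7) has a solution with $\|y-x^\dagger\|>c\rho$.*

*Proof.* Keep $u$, $v$ and the constants of the previous proof, and take $c$ with $c\rho\le\eta\|v\|$. Now let $x^\dagger=u$ and $w=u+v$. Define $q,Q,X$ and $z_t=\zeta+(1-t)u-tv$ accordingly. As before, it is likely that $U$ is typical and $|X|\le\eta\Delta^2$.

Take a grid in $[0,1]$ of mesh at most $\sigma^{B+3}$, with at most $2\sigma^{-B-3}$ points. For typical $U$, we have $(1-t)u-tv\in K$. So, outside an event of probability $2\sigma^2$, the vector $Y(z_t)$ lies within $\eta\|v\|$ of $u-tw$ at all grid points. In particular its norm is at most $3\rho$.

Apply the argument for (3.7) to the projection of $Y$ onto the ball of radius $3\rho$, with the smaller amplitude $(1-t)M\alpha$. It shows that, outside a further event whose complement is likely, $|\langle Y(z_t),u\rangle_0|\le\eta\Delta^2$ on the grid.

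Between grid points, $Y(z_t)$ changes by at most $\sigma^3$. Using (3.4), we conclude that with probability at least $1-\sigma$, the vector $U$ is typical and, for all $t\in[0,1]$,

$$\|Y(z_t)-u+tw\|\le2\eta\|v\|,\qquad\langle w,u-Y(z_t)\rangle_0+X=\|u\|_0^2+O(\eta\Delta^2).$$

Also $Q\lesssim\Delta^2$ and $Q\ge2\|w\|_0^2\ge2\|u\|_0^2-O(\eta\Delta^2)$. By the intermediate value theorem, the equation

$$tQ=\langle w,u-Y(z_t)\rangle_0+X$$

has a root $t\in[c_*,1]$, with $c_*>0$ independent of $\eta$. At this root, (3.1) shows that $y=Y(z_t)$ satisfies $N(z-y)=N_0(z_t-y)\in G(y)$. Its error is at least $t\|w\|-2\eta\|v\|$, which exceeds $\eta\|v\|$ when $\eta<c_*/3$. Fix a realization of $(U,v)$ as before. $\square$

### 3.5. The case $\kappa\le\kappa_-$

In this range the lower bound is the minimax bound. Without the logarithm it is known for TV [7], and the proof is the standard one.

**Proposition 3.7.** *For every $A\in\mathcal A$ and every estimator, there is $x^\dagger\in K$ for which the error exceeds $c\rho_-$ with probability greater than $1/2$. Moreover, $\mathcal E(\sigma,\kappa)\gtrsim\rho_-$ for all $\kappa$.*

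*Proof.* Choose $J$ with $2^J\asymp C_1\kappa_-^{-1/(2a)}$, and let $k'=\lceil2^{(d-s)J}\rceil$. By the sparse Varshamov–Gilbert bound [15, Lemma 4.10], there is a family $\mathcal F$ of $k'$-subsets of level $J$, with pairwise symmetric differences at least $k'/2$, such that

$$\log|\mathcal F|\gtrsim k'\log(D_J/k')\gtrsim k'\log(1/\sigma).$$

Multiply their indicator vectors by $c_02^{-Jd/2}$. The resulting vectors lie in $K$, at mutual distances $\gtrsim2^{-Js/2}\asymp C_1^{-s/2}\rho_-$. The Kullback–Leibler divergences between the corresponding laws of $b$ are

$$\lesssim k'2^{-2\nu J}/\sigma^2\asymp C_1^{-2\nu}k'\log(1/\sigma).$$

For large $C_1$, Fano's inequality shows that disjoint events cannot all have probability at least $1/2$ under their respective laws. For small $c$, the events of being accurate to within $c\rho_-$ are disjoint, both for an estimator and in Definition 2.1. $\square$

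## 4. An optimal regularizer for every $\kappa$

A weighted $\ell^1$ norm matches the lower bound. Let $J$ be the smallest integer with $2^{-Js}\le\rho^2$, and let $j_0$ be the largest integer with $\sigma2^{\nu j_0}\le\rho$. Put

$$t_j^2=8M^2\nu\,(j-j_0)_+,\qquad\lambda_j=\sigma t_j\min\{2^{-aj},\kappa2^{aj}\}.$$

Let $\mathcal R(y)=\sum_{j\le J}\lambda_j\|P_jy\|_1$ if $y$ vanishes above level $J$, and $\mathcal R(y)=+\infty$ otherwise.

**Theorem 4.1.** *For every $\kappa\in(0,\infty]$, $A\in\mathcal A$ and $x^\dagger\in K$, the unique minimizer $\bar y$ of (2.5) with this penalty satisfies $\mathbb E\|\bar y-x^\dagger\|^2\lesssim\rho^2$.*

*Proof.* We first bound the reconstruction from pure noise, and then compare $\bar y$ with it.

*Step 1: pure noise.* Let $(x^\circ,y^\circ)$ solve (1.3) with $b=\sigma\xi$, where $x^\circ=y^\circ$ if $\kappa=\infty$. Let $r=A^T(b-Ax^\circ)$.

As in Corollary 3.5, $x^\circ$ solves a least-squares problem with an even convex penalty. Hence $b\mapsto Ax^\circ$ is an odd proximal map, and both it and $b\mapsto b-Ax^\circ$ are nonexpansive. We combine this with Gaussian concentration, an idea also used in [1]. For a coordinate $i$ on level $j$, the variables $x_i^\circ$ and $r_i$ are odd functions of $\xi$. By (2.3), their Lipschitz constants are at most $M\sigma2^{aj}$ and $M\sigma2^{-aj}$. Therefore

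$$\mathbb P(|x_i^\circ|\ge t\sigma2^{aj})\le2e^{-t^2/(2M^2)},\qquad\mathbb P(|r_i|\ge t\sigma2^{-aj})\le2e^{-t^2/(2M^2)}.$$

For $j\le J$, the entry $y_i^\circ$ is obtained by soft thresholding $x_i^\circ$ at $\lambda_j/\kappa$. Also $r\in\partial\mathcal R(y^\circ)$. So $|y_i^\circ|\le|x_i^\circ|$, and $y_i^\circ\ne0$ implies both $|r_i|=\lambda_j$ and $|x_i^\circ|\ge\lambda_j/\kappa$. Whichever term attains the minimum in $\lambda_j$, we get

$$\mathbb P(y_i^\circ\ne0)\le2e^{-t_j^2/(2M^2)}.$$

The Cauchy–Schwarz inequality gives $\mathbb E|y_i^\circ|^2\lesssim\sigma^22^{2aj}e^{-t_j^2/(4M^2)}$. Summing over coordinates,

$$\mathbb E\|y^\circ\|^2\lesssim\sigma^2\sum_j2^{2\nu j}e^{-2\nu(j-j_0)_+}\lesssim\sigma^22^{2\nu j_0}\le\rho^2 .\tag{4.1}$$

*Step 2: comparison.* Write $z=x^\dagger+\zeta$, so that $y^\circ$ minimizes (2.5) with data $\zeta$. Let $\tilde x=\sum_{j\le J}P_jx^\dagger$ and $h=\bar y-\tilde x-y^\circ$. The optimality conditions for $\bar y$ and $y^\circ$ give

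$$\langle z-\bar y,-h\rangle_N\le\mathcal R(y^\circ+\tilde x)-\mathcal R(\bar y),\qquad\langle\zeta-y^\circ,h\rangle_N\le\mathcal R(\bar y-\tilde x)-\mathcal R(y^\circ).$$

Adding them and using the triangle inequality for $\mathcal R$, we obtain $\langle h-(x^\dagger-\tilde x),h\rangle_N\le2\mathcal R(\tilde x)$. Hence

$$\|h\|_N^2\le\|x^\dagger-\tilde x\|_N^2+4\mathcal R(\tilde x).$$

Put $n_J=\min\{\kappa,2^{-2aJ}\}$. The vector $h$ is supported on levels at most $J$, and $x^\dagger-\tilde x$ on levels above $J$. By (2.2), $\|x^\dagger-\tilde x\|^2\lesssim\rho^2$. So (2.6) gives

$$\|h\|^2\lesssim\rho^2+\mathcal R(\tilde x)/n_J.\tag{4.2}$$

*Step 3: the size of the penalty.* By (2.2),

$$\mathcal R(\tilde x)\lesssim\sigma\sum_{j_0<j\le J}\sqrt{j-j_0}\,\min\{2^{-\beta j},\kappa2^{(\nu-s)j}\}.$$

We use Lemma 2.3 in three cases.

- If $\kappa\ge\kappa_+$, then $2^{j_0}\asymp\omega$. Hence $\mathcal R(\tilde x)\lesssim\sigma2^{-\beta j_0}\asymp\rho^p$.
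- If $\kappa_-\le\kappa\le\kappa_+$, the minimum equals $\omega^{-\beta}$ at $2^j=\omega$ and decays geometrically on both sides. Since $\log_2\omega-j_0\lesssim\ell$, we get $\mathcal R(\tilde x)\lesssim\sigma\sqrt\ell\,\omega^{-\beta}=\rho^p$.
- If $\kappa<\kappa_-$, then $2^J\asymp\omega$ and $J\lesssim\ell$. Hence $\mathcal R(\tilde x)\lesssim\kappa\sigma\sqrt\ell\,\omega^{\nu-s}\asymp\kappa\rho^2$.

In the first two cases, $\kappa\ge\omega^{-2a}\gtrsim\rho^{p-2}$, so $n_J\asymp\rho^{p-2}$. In the third, $n_J\asymp\kappa$. Thus $\mathcal R(\tilde x)\lesssim n_J\rho^2$ in all cases.

Since $\bar y-x^\dagger=h+y^\circ-(x^\dagger-\tilde x)$, the theorem follows from (4.1) and (4.2). $\square$

*Proof of Theorem 2.2.* Theorem 4.1 and Markov's inequality give the upper bound. For $\kappa<\kappa_-$, the lower bound is Proposition 3.7. For $\kappa\ge\kappa_-$, apply Theorem 3.4 with $A_0=\Lambda$ and $\gamma=\min\{1,M^2-1\}$, which ensures that $A_q\in\mathcal A$. $\square$

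## 5. Implementation

At $\kappa=\kappa_-$ no level-dependent weights are needed. Fix $\tau\ge1$, and let $\mathcal R$ be the indicator function of $\tau K$. The SR3 iteration with inexact inner solves is

$$\begin{aligned}x_{k+1}&=(A^TA+\kappa I)^{-1}(A^Tb+\kappa y_k)+\epsilon_k,\\y_{k+1}&=\operatorname{proj}_{\tau K}(x_{k+1}).\end{aligned}\tag{5.1}$$

In the example of section 1.1, the second line is constrained TV denoising with bounded grey values. The image itself is split, whereas the TV experiments of [14] split its gradient. A single step resembles the two-stage method of [18], in which a regularized inversion is followed by denoising.

**Theorem 5.1.** *Let $\kappa=\kappa_-$, $A\in\mathcal A$, $x^\dagger\in K$ and $y_0\in\tau K$. Suppose that $\|\epsilon_k\|\le\kappa^{s/(4a)}$ for all $k$. Then*

$$\mathbb E\|y_k-x^\dagger\|^2\lesssim\rho_-^2\qquad\text{for all }k\ge C\log\log(1/\sigma).$$

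*The minimizer of (2.5) satisfies the same bound.*

*Proof.* Here $\rho^2\asymp\omega^{-s}=\kappa^{s/(2a)}$, so $\|\epsilon_k\|\lesssim\rho$. Put $S=T(T+\kappa I)^{-1}$, $\zeta=z-x^\dagger$ and $h_k=y_k-x^\dagger\in(1+\tau)K$. Then

$$x_{k+1}-x^\dagger=(I-S)h_k+\epsilon_k+S\zeta .$$

Since $x^\dagger\in\tau K$, the projection satisfies $\|h_{k+1}\|^2\le\langle x_{k+1}-x^\dagger,h_{k+1}\rangle$. It follows that

$$\|h_{k+1}\|^2\le\|(I-S)h_k+\epsilon_k\|^2+2Z,\qquad Z=\max_{h\in(1+\tau)K}\langle S\zeta,h\rangle.\tag{5.2}$$

The covariance of $S\zeta$ is $\sigma^2T(T+\kappa I)^{-2}$. It is bounded by both $\sigma^2T^{-1}$ and $\sigma^2\kappa^{-2}T$. So the coordinates of $S\zeta$ on level $j$ have standard deviation $\lesssim\sigma\min\{2^{aj},\omega^{2a}2^{-aj}\}$. By (2.2) and the usual bound for Gaussian maxima,

$$\mathbb EZ\lesssim\sigma\sum_j\sqrt{j+1}\,\min\{2^{(\nu-s)j},\omega^{2a}2^{-\beta j}\}\lesssim\sigma\sqrt{\log\omega}\;\omega^{\nu-s}\lesssim\rho^2 .$$

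Next,

$$(I-S)^2\le(I+T/\kappa)^{-1}\lesssim\sum_j\min\{1,(2^j/\omega)^{2a}\}P_j .$$

Let $\vartheta=\min\{a/s,1/2\}$. For $h\in(1+\tau)K$, (2.2) gives $\|P_jh\|^2\lesssim\|h\|^{2(1-\vartheta)}2^{-js\vartheta}$. Since $0<s\vartheta<2a$, summing over $j$ yields

$$\|(I-S)h\|^2\lesssim\omega^{-s\vartheta}\|h\|^{2(1-\vartheta)}\asymp\rho^{2\vartheta}\|h\|^{2(1-\vartheta)}.$$

Let $E_k=1+\mathbb E\|h_k\|^2/\rho^2$. By (5.2) and Jensen's inequality, $E_{k+1}\le CE_k^{1-\vartheta}$ with $C\ge1$. Hence

$$\log E_k\le\vartheta^{-1}\log C+(1-\vartheta)^k\log E_0 .$$

Since $\log E_0\lesssim\log(1/\sigma)$, the first claim follows.

The argument allows a random starting point. The minimizer of (2.5) is a fixed point of the exact iteration, so starting there proves the second claim. $\square$

**Remark 5.2.** The condition on $\epsilon_k$ can be checked during the inner iteration. Since $A^TA+\kappa I\ge\kappa I$, it suffices to stop when the residual of the linear system in (5.1) has norm at most $\kappa^{1+s/(4a)}$. This tolerance does not have to decrease with $k$.

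## 6. Conclusion and outlook

For finitely smoothing operators, white noise and the signal classes of section 2.1, we have determined the best worst-case accuracy of SR3 with $L=I$ as a function of $\kappa$. The error is of minimax order up to $\kappa_-$. It then grows until $\kappa_+$, where it reaches the best rate of ordinary regularized least squares. Neither nonconvex penalties nor monotone denoisers improve on this curve. In this setting one should therefore take $\kappa$ of order $\kappa_-$, which decreases with the noise level, and report $y$ instead of $x$.

The lower bounds concern regularizers that must serve a class of operators, or at least the rank-one perturbations of one operator. We make no such claim for a penalty tailored to a single, exactly known operator. Indeed, posterior means can be written as penalized least-squares estimators with operator-dependent penalties [11].

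Several cases remain open. These include one-dimensional TV, where $s=d$, severely ill-posed problems such as the gravity example of [14], and the accuracy of $y$ when the gradient is split. Our choice of $\kappa$ also requires $\sigma$ and $a$, and it would be useful to have a data-driven rule with the same guarantee.
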